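# One Sensorless Robot in Place of Force Closure: Local Open-Loop Tracking of Slow Commands for All Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what remains of cooperative object transport when both the closure formed by the robots and the measurement of the object are given up. The object is a smooth convex body with inertia, and the contacts are elastic and frictionless. The object either only translates, or also rotates and has no continuous symmetry. Suppose that the model and a sufficiently slow command are known in advance. We prove that one robot, following a precomputed path with bounded relative velocity and bounded acceleration, keeps the object within any prescribed tolerance of the command for all time, from every initial state in a small ball. The motion is Lyapunov stable although nothing dissipates energy. We also prove that, at small scales, one set of errors can be steered into another without sensing if and only if a Hamiltonian diffeomorphism maps the first into the second, whatever the number of robots. The proof combines a Nash–Moser iteration with the observation that the onset of a unilateral contact can act on every Fourier mode of the error dynamics.

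## I. Introduction

In cooperative transport by pushing, a team usually surrounds the object so that it cannot escape [1], [2]. To apply an arbitrary wrench through fixed frictionless contacts, the team needs force closure. For an object with $m$ degrees of freedom this takes at least $m+1$ contacts, hence four for a planar rigid body and seven for a spatial one [3]. Wu, Qin, Liu and Jiang [4] gave a stability theory for a translating sphere in $\mathbb R^n$ with inertia and elastic contacts. Using at least $n+1$ robots and continuous state feedback, they obtained local practical tracking of slowly varying velocity commands.

Several lines of work reduce the need for sensing. Reference [5] initiated sensorless manipulation. Reference [6] proposed *caging in time*, in which one robot visits the contacts of a cage in turn. It verifies a given action sequence over a finite horizon and does not guarantee that a successful sequence exists. Reference [7] stabilized a bouncing ball without sensors, using a concave paddle and dissipative impacts. Reference [10] derived limits on the evolution of uncertainty in Hamiltonian systems from symplectic non-squeezing. Reference [11] proved that a particle driven by unbounded, signed potential controls can approximate any Hamiltonian diffeomorphism in finite time.

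These results leave open whether a single sensorless robot can hold an inertial object indefinitely. Without feedback or dissipation the dynamics preserve volume, so errors are never forgotten. Vibrational control [8] can make the linearization stable. In a time-dependent Hamiltonian system with several degrees of freedom, however, the nonlinear terms can still produce a slow escape, as in Arnold diffusion [9]. Repeating an approximation such as that of [11] with summable errors gives no uniform bound on the controls.

In this paper, we show that closure and feedback can both be removed, provided that the model and a slow command are known and the initial error is small. Theorem 1 gives tracking and Lyapunov stability for all time with one robot and uniformly bounded controls. It covers the model of [4], and also the full pose of every smooth convex rigid body without continuous symmetry. Theorem 2 shows that, at small scales, the symplectic obstruction is the only limit on sensorless precision.

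The main new ingredient is a use of the nonsmooth onset of contact. Different possible states of the object are touched at different instants. A small ripple in the robot's approach therefore acts as a spatial oscillation on the whole set of possible states. We use one ripple per cycle to cancel the accumulated nonlinear error, one Fourier mode at a time. The iteration follows Moser [12], and Nash–Moser methods were applied to the control of diffeomorphisms in [13]. The nesting of time blocks resembles concatenated dynamical decoupling [14]. The cancellation of two quadratic kicks across a $-I$ transfer map is borrowed from accelerator optics [15].

## II. Problem Formulation

### A. An Object Transport System

Let $n\ge2$. Each of $N$ robots is a ball of radius $D$ whose center obeys $\dot p_i=v_i$. In a body frame at its center of mass, the object is a convex body $\mathcal O\subset\mathbb R^n$ with smooth boundary. Its state $x=(p_o,v_o,A,\mu)$ consists of position, velocity, attitude and body angular momentum. We treat two models together.

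- In the *translational model*, $A=I$, $\mu=0$ and $m=n$.
- In the *rigid-body model*, $A\in SO(n)$ and $m=n(n+1)/2$.

The mass is one, and the $m\times m$ generalized inertia matrix $\mathbb I$ is positive definite.

A robot centered at the body-frame point $q$ has *compression* $s(q)=D-\operatorname{dist}(q,\mathcal O)$. This function is smooth where $s<D$. The object moves according to Newton's and Euler's laws in the potential

$$
\sum_{i=1}^N U\big(s(A^T(p_i-p_o))\big),\qquad U(s)=\int_0^{\max\{s,0\}}\varphi(\sigma)\,d\sigma. \tag{1}
$$

The contact law $\varphi$ is smooth, positive on $(0,D)$, and satisfies $\varphi(0)=0$ and $k:=\varphi'(0)>0$. An additional disturbance wrench $\Delta(t)$ may act on the object. It is zero unless it is mentioned.

*Remark 1:* The translational model with a spherical $\mathcal O$ and $\varphi(s)=k_fs$ is the model of [4], restricted to compressions below $D$.

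For states $x$ and $\bar x$, define the error $x\ominus\bar x=(\xi,y)\in\mathbb R^d$, where $d=2m$, by

$$
\xi=\big(\bar A^T(p_o-\bar p_o),\ \log(\bar A^TA)\big).
$$

Here $y$ is the momentum conjugate to $\xi$, minus its value at $\bar x$. The error is defined when $\bar A^TA$ has no eigenvalue $-1$. For fixed $\bar x$ it is a symplectic chart. In the translational model it is simply $(p_o-\bar p_o,\,v_o-\bar v_o)$.

### B. Control Objective and Assumptions

A *command* is a $C^2$ pose trajectory on $[0,\infty)$, with state $x_c=(p_c,v_c,A_c,\mu_c)$. We call it *$a$-slow* if

$$
|\dot v_c(t)|\le a,\qquad |\mu_c(t)|\le a,\qquad |\dot\mu_c(t)|\le a\qquad\text{for all }t. \tag{2}
$$

The objective is to keep the tracking error $z=x\ominus x_c$ small. The robot paths may depend on the model and on the entire command, but not on the state of the object.

**Assumption 1:** In the rigid-body model, no nontrivial one-parameter group of rigid motions leaves $\mathcal O$ invariant.

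This excludes discs for $n=2$ and solids of revolution for $n=3$, which admit no frictionless force closure. It places no restriction on the translational model.

We fix a compression limit $\bar s\in(0,D)$ and a parking point $q_0$ with $s(q_0)<0$.

## III. Controller Design and Main Results

We write the path of the single robot as

$$
p_1(t)=\bar p_o(t)+\bar A(t)q(t),
$$

where $\bar x$ is a *planned motion* of the object, computed offline from a planned body wrench $\bar w(t)$.

Let $s(\xi,q)$ be the compression when the object's pose differs from the plan by $\xi$, and put $w(q)=\nabla_\xi s(0,q)$. The *deviation* $x\ominus\bar x$ solves Hamilton's equations for

$$
H=H_0(\xi,y;\bar\mu(t))+U(s(\xi,q(t)))+\xi\cdot\bar w(t). \tag{3}
$$

The smooth function $H_0$ describes the deviation between two free motions. By Galilean and rotational invariance it depends on the plan only through $\bar\mu$. It vanishes together with its gradient at $(\xi,y)=0$. For $\bar\mu=0$ its quadratic part is $\frac12y^T\mathbb I^{-1}y$.

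The path is built from two kinds of pieces. In both, $q$ starts and ends at $q_0$ with all derivatives zero.

### A. Maneuvers

In a *maneuver*, $\bar w=-U'(s(q))w(q)$, so the plan is a true motion of the object. The robot cycles through finitely many contact points. Deep contacts supply the wrench required by the command. Shallow contacts supply stiffness but almost no wrench, and they shape the linearized deviation dynamics.

### B. Taps

In a *tap*, $\bar w=0$. Fix a normal line of the surface $\{s=0\}$, and let $q_*(\sigma)$ be its point of compression $\sigma$. A tap has a depth scale $\alpha$ and a time scale $\omega$. Its scaled time $T=t/\omega$, measured from the midpoint, runs over $[-17,17]$.

For $|T|\le16$, set

$$
q=q_*(\alpha b(T)),\qquad b=b_0+\operatorname{Re}(c\,g''),\qquad g(T)=k^{-1}\chi(T)e^{-\mathrm i\nu(T+8)}. \tag{4}
$$

The ingredients are as follows.

- The function $b_0$ is smooth, equals $8-|T|$ for $1\le|T|\le16$, and is at least $7$ on $[-1,1]$.
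- The smooth cutoff $\chi$ is supported in $(-15,-1)$ and equals one on $[-14,-2]$.
- The ripple has frequency $\nu\ge1$ and amplitude $c\in\mathbb C$. The tap is *plain* if $c=0$.

For $16\le|T|\le17$, the robot travels smoothly between $q_*(-8\alpha)$ and $q_0$. It follows the normal line until it has a fixed clearance, and keeps a fixed clearance elsewhere.

One *cycle* consists of a maneuver, a tap, a maneuver, a plain tap and a third maneuver.

### C. Main Results

**Theorem 1:** Under Assumption 1, there is $a>0$ such that for every $\delta>0$ there are $\rho,C,h>0$ with the following property. For every $a$-slow command there is a $C^2$ path of one robot with

$$
|\dot p_1-v_c|+|\ddot p_1|\le C,\qquad p_1(jh)=p_c(jh)+A_c(jh)q_0\quad(j=0,1,\dots), \tag{5}
$$

such that:

- every solution with $|z(0)|+\int_0^\infty|\Delta|\,dt\le\rho$ exists for all $t\ge0$, has compression at most $\bar s$, and satisfies $|z(t)|<\delta$ for all $t\ge0$;
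- any two such solutions satisfy, for all $t\ge0$,

$$
|z(t)-\tilde z(t)|\le C\Big(|z(0)-\tilde z(0)|+\int_0^t\big(|\Delta|+|\tilde\Delta|\big)\Big). \tag{6}
$$

By a *Hamiltonian diffeomorphism* we mean the time-one map of a smooth, compactly supported, time-dependent Hamiltonian on $\mathbb R^d$.

**Theorem 2:** Let Assumption 1 hold, and let $a$ be the constant of Theorem 1. For a compact set $\mathcal K\subset\mathbb R^d$ and an open set $\mathcal T\subset\mathbb R^d$, the following statements about the undisturbed system are equivalent.

**(a)** Some Hamiltonian diffeomorphism maps $\mathcal K$ into $\mathcal T$.

**(b)** There are a command, numbers $\varepsilon,t_1>0$, and continuous paths of some number of robots such that every solution with $z(0)\in\varepsilon\mathcal K$ has $z(t)$ defined and all compressions below $D$ on $[0,t_1]$, and satisfies $z(t_1)\in\varepsilon\mathcal T$.

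**(c)** For every $\delta>0$ there are $C,h,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$ and every $a$-slow command, one robot has a path satisfying (5) with the following property. Every solution with $z(0)\in\varepsilon\mathcal K$ has compression at most $\bar s$ and $|z(t)|<\delta$ for all $t\ge0$, and

$$
z(jh)\in\varepsilon\mathcal T\qquad\text{for all }j\ge1.
$$

*Remark 2:* No sensorless team can achieve asymptotic tracking from an open set of initial states. By Egorov's theorem the convergence would be uniform on a set of positive volume, contradicting Liouville's theorem. Estimate (6) does show that errors accumulate only linearly. If $|z(0)|\le\rho/2$, a persistent disturbance of size $\bar\Delta$ is tolerated for a time $\rho/(2\bar\Delta)$.

## IV. Proof

We first show that maneuvers can approximate any linear symplectic map, and that a tap can supply any one Fourier mode. We then prove that one mode per cycle keeps an infinite composition of nearly identical cycles close to the identity.

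Throughout, $B_\varrho$ is the closed ball of radius $\varrho$ about $0$ in $\mathbb R^d$, and $J$ is the standard symplectic matrix. The norm $\|\cdot\|_l$ is the largest supremum of the operator norms of the derivatives of order at most $l$. The group of $d\times d$ symplectic matrices is denoted by $Sp$.

### A. Control of the Linearization by Maneuvers

**Lemma 1:** There is $a>0$ such that for every small $\delta>0$ there is $\delta_1>0$ with the following property. For every compact $\mathcal S\subset Sp$ and every $\eta_1>0$ there is a duration $h_1$ such that, given an $a$-slow command, a state with $|\bar x(0)\ominus x_c(0)|\le\delta_1$, and a target $S\in\mathcal S$, some maneuver on $[0,h_1]$ satisfies:

1. $s(q)\le\bar s/2$ and $|\bar x\ominus x_c|\le\delta/2$ throughout, and $\bar x(h_1)=x_c(h_1)$;
2. its deviation map $M$ is smooth and symplectic near $0$, with $M(0)=0$ and $|\partial M(0)-S|\le\eta_1$.

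The neighborhood of $0$, the bounds on each derivative of $M$, and the bounds on $\dot q,\ddot q$ are independent of the command, of $\bar x(0)$ and of $S$.

*Proof:* **Step 1: contact points.** We use the divergence argument of [3]. On the compact connected surface $\{s=0\}$, the number $w(q)\cdot\xi$ is the normal component of the rigid velocity field with twist $\xi$. Its integral over the surface is zero. For $\xi\ne0$ it does not vanish identically, since otherwise that field would preserve the surface, and hence $\mathcal O$. It therefore takes positive values.

By compactness, finitely many vectors $w_i=w(q_i)$, $i\ge1$, with $s(q_i)=0$ positively span $\mathbb R^m$. Since $w$ is continuous and nonzero on a connected surface, we may add points so that the graph with edges $\{i,j\}$ for $w_i^T\mathbb I^{-1}w_j\ne0$ is connected.

Let $q_i(\sigma)$ be the point of compression $\sigma>0$ on the normal through $q_i$. It produces the wrench $-\varphi(\sigma)w_i$ and the stiffness $\nabla_\xi^2U=kw_iw_i^T+O(\sigma)$.

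**Step 2: shallow contacts.** Consider the linear systems with Hamiltonians

$$
Q_u=\tfrac12y^T\mathbb I^{-1}y+\tfrac k2\sum_iu_i(w_i\cdot\xi)^2,\qquad u_i>0,\quad \sum_iu_i<\tfrac12.
$$

The Poisson Lie algebra that they generate contains $y^T\mathbb I^{-1}y$ and every $(w_i\cdot\xi)^2$. By a double bracket it also contains every $(w_i^T\mathbb I^{-1}y)^2$.

Suppose that it contains all products of elements of a space $\mathcal E$ of linear forms. Suppose also that it contains $\ell^2$, where $\{\ell,e\}\ne0$ for some $e\in\mathcal E$. The identity

$$
\{\ell^2,ee'\}=2\ell\big(\{\ell,e\}e'+\{\ell,e'\}e\big),
$$

used first with $e'=e$, shows that it contains all products from $\mathcal E+\mathbb R\ell$. By the connectivity in Step 1, it contains every quadratic form.

Adjoin time as a state. Since the Lie algebra of $Sp$ equals its own commutator algebra, the system on $Sp\times\mathbb R$ is still bracket generating. Krener's theorem [17] gives a piecewise constant control at which the endpoint has full rank as a function of the durations of the pieces. Fixing the total time, we obtain a continuous family of controls realizing all transition matrices in some open set $\mathcal V\subset Sp$.

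Every $Q_u$ is positive definite, so its flow is recurrent and its backward flow is a limit of forward flows. As in [16], the reachable matrices are therefore dense in $Sp$. Append a fixed control whose transition matrix lies in $\mathcal V^{-1}$. We obtain a duration $h_0$ and controls $u^S$ on $[0,h_0]$ that realize every $S$ near $I$ and depend continuously on $S$ in $L^1$.

**Step 3: deep contacts.** Consider a motion with piecewise continuous acceleration that satisfies (2) with $2a$ in place of $a$. Its wrench is $O(a)$. By positive spanning, the wrench can be written as $-\varphi(\bar s/2)\sum_i\tilde u_iw_i$, where the weights $\tilde u_i\ge0$ are $O(a)$ and are Lipschitz functions of the wrench. For instance, take a linear right inverse and add a suitable multiple of a strictly positive null combination. For small $a$ we have $\sum_i\tilde u_i\le1/2$.

The stiffness of these contacts, weighted by $\tilde u_i$, and the dependence of $H_0$ on $\bar\mu$ add to $Q_u$ a quadratic form of size $O(a)$. This form does not depend on $u$. Call the result the *averaged linearization*.

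The map from $S$ to its transition matrix under $u^S$ is continuous and within $O(a)$ of the identity map. Fix $a$ so small that, by Brouwer's theorem, its image always contains a fixed neighborhood $\mathcal U$ of $I$. Since $Sp$ is connected, $\mathcal S\subset\mathcal U^j$ for some $j$ with $h_1:=jh_0\ge2$. Along every such motion, the averaged linearization can thus realize every $S\in\mathcal S$ in time $h_1$.

**Step 4: reference motions.** For $\theta\in B_{\theta_0}$, let $x^\theta$ start at $\bar x(0)$, coincide with $x_c$ on $[1,h_1-1]$, and end with error $\theta$. On the two unit intervals, use cubic interpolation of the pose error.

For small $\delta_1$ and $\theta_0$, these motions satisfy (2) with $2a$ and stay within $\delta/4$ of $x_c$. The threshold for $\delta_1$ does not depend on $h_1$. Choose $u$ to realize $S$ along $x^0$. Decrease $\theta_0$ so that the same $u$ realizes $S$ within $\eta_1/2$ along every $x^\theta$.

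**Step 5: realization by one robot.** Divide $[0,h_1]$ into $L$ equal intervals. In each interval the robot leaves $q_0$, visits all the points $q_i(\bar s/2)$ and $q_i(\sigma)$ in a fixed order, and returns.

The transfers follow fixed smooth paths in $\{s\le\bar s/2\}$, start and end with all derivatives zero, and meet $\{s=0\}$ only transversally. Together they take the fraction $1/L$ of the interval. Of the remaining time, the robot spends fractions equal to the interval means of $\tilde u_i$ and $u_i$ at $q_i(\bar s/2)$ and $q_i(\sigma)$, respectively. It spends the rest at $q_0$.

As $\sigma\to0$ and $L\to\infty$, the wrench and stiffness remain bounded, and their time primitives converge uniformly to the averaged ones. They enter the equations affinely. Integration by parts and Gronwall's inequality show that the plan converges to $x^\theta$, and its linearization to the averaged one, uniformly in all the data.

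Fix $\sigma$ and $L$ so that the first error is below $\delta/4$, the second is below $\eta_1/2$, and the terminal error $\bar x(h_1)\ominus x_c(h_1)$ is within $\theta_0$ of $\theta$. The terminal error is continuous in $\theta$. By Brouwer's theorem it vanishes for some $\theta\in B_{\theta_0}$.

Finally, $M$ is a composition of a fixed number of dwell and transfer maps. Near the origin each is smooth in the deviation, the initial $\bar\mu$ and the dwell time. For transfers this holds because transversal crossing times are smooth functions of the data. The last two parameters range over compact sets, which gives the uniform bounds. The vector field is continuous across $s=0$, so $\partial M(0)$ is the transition matrix of the linearization. ∎

### B. Generation of Fourier Modes by Taps

Fix an invertible matrix $P$ with $P^Tw(q_*(0))=e_1$. During a tap, use the variables $Z=(X,Y)$ given by

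$$
\xi=\alpha PX,\qquad y=\alpha\omega P^{-T}Y.
$$

In these variables and in the time $T$, the Hamiltonian is $\alpha^{-2}H$. Write the compression as $\alpha\hat s(b,X)$.

The functions $\alpha^{-2}H_0$, $\hat s$ and $\alpha^{-2}\int_0^{\alpha\hat s}\varphi$ extend smoothly to $\alpha=\omega=0$. There they equal

$$
\tfrac12X^T\Xi X,\qquad b+X_1,\qquad \tfrac k2\hat s^2,
$$

respectively. The symmetric matrix $\Xi$ depends smoothly on the initial value of $\bar\mu$. In this limit $X$ is constant, and a plain tap is the map

$$
F^*(X,Y)=\Big(X,\ Y-34\,\Xi X-k\big[(8+X_1)^2+b_*\big]e_1\Big),\qquad |X_1|<6, \tag{7}
$$

where $b_*=\int_{-1}^1(b_0-8+|T|)\,dT$.

**Lemma 2:** For every integer $r\ge1$ there is $C_0\ge1$ such that the following holds for all small $\alpha,\omega$, uniformly in $\nu\ge1$ and in the initial value $|\bar\mu|\le a$.

1. The plain tap map $F$ is smooth and symplectic, and $F=F^*+O(\alpha+\omega)$, on any fixed compact subset of $\{|X_1|<6\}$.
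2. There are a symplectic map $\Psi=\mathrm{id}+O(\alpha+\omega)$ on $B_5$, independent of $\nu$ and $c$, and complex functions $f_\nu=1+O(\alpha+\omega)$ on $B_3$ with the following property. If $C_0\nu^3|c|\le1$, the map $F_{\nu,c}$ of the tap (4) satisfies $F_{\nu,c}\circ\Psi=F\circ\Psi\circ\Gamma_{\nu,c}$ on $B_3$, where $\Gamma_{\nu,c}$ is symplectic and

$$
\begin{aligned}
\|\Gamma_{\nu,c}-\mathrm{id}\|_l&\le C_0\nu^{l+3}|c|\qquad(0\le l\le r),\\
\big\|\Gamma_{\nu,c}-\mathrm{id}-J\nabla\operatorname{Re}\big(cf_\nu e^{\mathrm i\nu X_1}\big)\big\|_0&\le C_0\nu^7|c|^2.
\end{aligned} \tag{8}
$$

The $O(\alpha+\omega)$ estimates hold in every fixed $C^l$ norm.

*Proof:* In a plain tap, contact begins once and ends once, both times transversally. Thus $F$ and the onset time $\tau(Z)$ are smooth in $Z$ and in the parameters, including at $\alpha=\omega=0$. This proves the first claim. It also gives

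$$
\psi:=-8-\tau=X_1+O(\alpha+\omega).
$$

**Straightening the onset time.** We use the construction in the proof of Darboux's theorem [18, §43]. Write $X=(X_1,X')$ and $Y=(Y_1,Y')$. Solve $\psi(\tilde X_1,X',0,Y')=X_1$ for $\tilde X_1$. From the point $(\tilde X_1,X',0,Y')$, follow the Hamiltonian flow of $\psi$ for the time $-Y_1$, and call the result $\Psi(X,Y)$.

Then $\psi\circ\Psi=X_1$. The pulled-back symplectic form is invariant under translation in $Y_1$. It agrees with the standard form on $\{Y_1=0\}$ and has the same contraction with $\partial_{Y_1}$. Hence $\Psi$ is symplectic. It is smooth in the parameters and equals the identity at $\alpha=\omega=0$.

**Derivative bounds.** Call a bounded family of maps *regular* if its derivatives of each order $l\ge1$ are $O(\nu^{l-1})$. In the chain rule of order $l$ for two regular families, every term has size

$$
\nu^{j-1}\nu^{l_1-1}\cdots\nu^{l_j-1}=\nu^{l-1},\qquad l_1+\dots+l_j=l.
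$$

So compositions are regular. The same count and induction on $l$ apply to implicit functions with uniformly invertible Jacobian. Together with Gronwall's inequality, they also apply to flows over bounded times, as functions of the initial state, the initial time and parameters.

Put $\zeta=\nu^3c$. The ripple $\nu^{-3}\operatorname{Re}(\zeta g''(T))$ is regular in $(T,\zeta)$, and its $C^1$ norm in $T$ is $O(|\zeta|)$. For small $|\zeta|$ the onset therefore remains unique and uniformly transversal.

The tap consists of free motion up to the onset, the flow of the smooth contact Hamiltonian up to $T=-1$, and a final part without ripple. Consequently $\Gamma_{\nu,c}=\Psi^{-1}F^{-1}F_{\nu,c}\Psi$ is regular in $(Z,\zeta)$. It is the identity at $\zeta=0$.

The bound $\partial_\zeta\partial_Z^l\Gamma=O(\nu^l)$ gives the first line of (8). The bound $\partial_\zeta^2\Gamma=O(\nu)$ shows that the Taylor remainder in $\zeta$ is $O(\nu|\zeta|^2)=O(\nu^7|c|^2)$. It remains to identify the linear term.

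**The linear term.** Let $R(T,Z)$ be the derivative of the scaled Hamiltonian with respect to $b$, evaluated along the plain trajectory from $Z$. It vanishes for $T\le\tau(Z)$ and is smooth on $\tau(Z)\le T\le-1$. There it equals $k(T-\tau)$ when $\alpha=\omega=0$.

By variation of constants and symplecticity of the flow, the linear term of $F^{-1}F_{\nu,c}$ is $J\nabla\operatorname{Re}(cG)$, where

$$
G(Z)=\int_{\tau}^{-1}g''R\,dT=g(\tau)\,\partial_TR(\tau,Z)+\int_\tau^{-1}g\,\partial_T^2R\,dT.
$$

We used $R(\tau,Z)=0$ both to move the gradient outside the integral and to integrate by parts. Since $\chi(\tau)=1$, we obtain $G=e^{\mathrm i\nu\psi}\tilde f_\nu$ with

$$
k\tilde f_\nu(Z)=\partial_TR(\tau,Z)+\int_0^\infty e^{-\mathrm i\nu\theta}\,(\chi\,\partial_T^2R)(\tau+\theta,Z)\,d\theta.
$$

Differentiating this expression in $Z$ produces no factor of $\nu$. Also, $\partial_TR-k$ and $\partial_T^2R$ are $O(\alpha+\omega)$ with all derivatives. Thus $f_\nu=\tilde f_\nu\circ\Psi$ has the stated properties, and conjugation by $\Psi$ gives the second line of (8). ∎

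### C. Correction over an Infinite Horizon

**Lemma 3:** Let $r=18d+37$. For all $C_0\ge1$ and $\gamma\in(0,1)$, there are $\eta>0$ and a sequence $\kappa_1,\kappa_2,\ldots\in\mathbb Z^d\setminus\{0\}$ with the following property. Suppose that we are given, on $B_3$:

- symplectic maps $E_0,E_1,\dots$ with $\|E_j-\mathrm{id}\|_r\le\eta$;
- complex functions $f_1,f_2,\dots$ with $\|f_j-1\|_{r+d+1}\le\eta$;
- symplectic maps $\Gamma_j(c)$, defined for $C_0|\kappa_j|^3|c|\le1$, which satisfy (8) with $\nu$, $f_\nu$ and $\nu X_1$ replaced by $|\kappa_j|$, $f_j$ and $\kappa_j\cdot Z$.

Then there are amplitudes with $C_0|\kappa_j|^4|c_j|\le1$ such that, for every $j\ge1$, the map

$$
\Gamma_j(c_j)\circ E_{j-1}\circ\cdots\circ\Gamma_1(c_1)\circ E_0 \tag{9}
$$

is defined on $B_1$ and is within $\gamma$ of the identity in $C^1(B_1)$.

*Proof:* In this proof, $C$ denotes constants depending only on $d$ and $C_0$.

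**Step 1: long compositions.** Consider finitely many maps $\mathrm{id}+u_i$ on $B_\varrho$, where $\varrho\le3$, and suppose that $\Theta=\sum_i\|u_i\|_1\le1$. If $1\le\varrho'\le\varrho-\Theta$, their composition $W$ is defined on $B_{\varrho'}$, and there

$$
\|W-\mathrm{id}\|_1\le2\Theta,\quad
\Big\|W-\mathrm{id}-\sum_iu_i\Big\|_0\le\Theta^2,\quad
\|W-\mathrm{id}\|_r\le C\sum_i\|u_i\|_r. \tag{10}
$$

Indeed, the partial compositions satisfy $W_i=W_{i-1}+u_i\circ W_{i-1}$. This gives the first two bounds and $\|\partial W_i\|_0\le e^\Theta\le3$. For maps with this Jacobian bound, the composition estimate of [19, Appendix A] states that

$$
\|u_i\circ W_{i-1}\|_r\le C\big(\|u_i\|_r+\|u_i\|_1\|W_{i-1}-\mathrm{id}\|_r\big).
$$

The third bound follows by the discrete Gronwall inequality. Its constant does not depend on the number of maps.

**Step 2: the schedule.** Choose $\lambda_0$ large, and put

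$$
\lambda_{l+1}=\lambda_l^{3/2},\qquad \varrho_l=2+2^{-l},\qquad \mathsf p=8d+18,\qquad \mathsf q=4d+8.
$$

Call the position of $\Gamma_j$, between $E_{j-1}$ and $E_j$, the $j$th *slot*. The blocks of level $0$ are the maps $E_j$.

Let $n_l\le C\lambda_l^d$ be the number of integer vectors with $0<|\kappa|\le\lambda_l$. Group the blocks of level $l$ into consecutive groups of $n_l+1$. One group, together with the $n_l$ slots between its blocks, is a block of level $l+1$. Assign those integer vectors to those slots, one to each. Every slot is assigned at exactly one level, which defines the sequence $(\kappa_j)$.

We choose the amplitudes level by level so that the composition $E$ of every block of level $l$ satisfies

$$
\|E-\mathrm{id}\|_0\le\lambda_l^{-\mathsf p},\qquad \|E-\mathrm{id}\|_r\le\lambda_l^{\mathsf q}\qquad\text{on }B_{\varrho_l}. \tag{11}
$$

For $l=0$ this holds if $\eta\le\lambda_0^{-\mathsf p}$. Assume it at level $l$, write $\lambda=\lambda_l$, and fix a block of level $l+1$.

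**Step 3: the accumulated error is nearly Hamiltonian.** Let $\mathrm{id}+u_i$ be the constituent blocks of level $l$, and put $u=\sum_iu_i$. The interpolation inequality $\|u_i\|_1\le C\|u_i\|_0^{1-1/r}\|u_i\|_r^{1/r}$ gives $\|u_i\|_1\le C\lambda^{1-\mathsf p}$, because $r\ge\mathsf p+\mathsf q$.

Symplecticity gives

$$
\partial(J^{-1}u_i)-\partial(J^{-1}u_i)^T=(\partial u_i)^TJ\,\partial u_i.
$$

Therefore the function $V(Z)=\int_0^1J^{-1}u(tZ)\cdot Z\,dt$ satisfies

$$
\|u-J\nabla V\|_0\le C\lambda^{d+2-2\mathsf p},\qquad
\|V\|_0\le C\lambda^{d-\mathsf p},\qquad
\|V\|_r\le C\lambda^{d+\mathsf q}. \tag{12}
$$

**Step 4: choice of the amplitudes.** For $0<|\kappa|\le\lambda$, let $f_\kappa$ be the function of the new slot that carries $\kappa$. Put $f_\kappa=1$ for every other $\kappa\in\mathbb Z^d$.

By higher-order reflection and a cutoff, extend $V$ and each $f_\kappa-1$ to $2\pi$-periodic functions. This is possible because $3<\pi$. It increases the norms under consideration by at most a constant factor, uniformly in $\varrho_l\in[2,3]$.

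We solve

$$
\sum_{\kappa\in\mathbb Z^d}c_\kappa f_\kappa(Z)e^{\mathrm i\kappa\cdot Z}=-V(Z). \tag{13}
$$

In Fourier coefficients this reads $(I+\mathcal R)c=-\hat V$, where

$$
|\mathcal R_{\kappa\kappa'}|\le C\eta\,(1+|\kappa-\kappa'|)^{-r-d-1}.
$$

Since $1+|\kappa|\le(1+|\kappa-\kappa'|)(1+|\kappa'|)$, the operator $\mathcal R$ has norm at most $C\eta$ for each of the norms $\sup|c_\kappa|$ and $\sup(1+|\kappa|)^r|c_\kappa|$. For small $\eta$, independently of the level, the Neumann series converges in both. Hence

$$
|c_\kappa|\le C\lambda^{d-\mathsf p},\qquad |\kappa|^r|c_\kappa|\le C\lambda^{d+\mathsf q}. \tag{14}
$$

In particular, (13) converges in $C^1$. Use $c_\kappa$ in the slot that carries $\kappa$. The requirement $C_0|\kappa|^4|c_\kappa|\le1$ holds when $\lambda_0$ is large.

**Step 5: the induction closes.** The new block has at most $C\lambda^d$ factors. By (8), (11) and (14), each is within $C\lambda^{d+4-\mathsf p}$ of the identity in $C^1$ and within $C\lambda^{d+3+\mathsf q}$ in $C^r$. The sum of the $C^1$ distances is therefore at most

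$$
\Theta_l=C\lambda_l^{2d+4-\mathsf p}.
$$

For large $\lambda_0$ we have $\Theta_l\le\gamma2^{-l-2}$ for all $l$. Thus (10) applies on $B_{\varrho_{l+1}}$, and the new block $E$ satisfies

$$
\|E-\mathrm{id}\|_r\le C\lambda^{2d+3+\mathsf q}=C\lambda^{-1}\lambda_{l+1}^{\mathsf q}.
$$

For the $C^0$ bound, apply $J\nabla\operatorname{Re}$ to (13). The term with $\kappa=0$ disappears, and the linear terms of the slots cancel $J\nabla V$ except for the modes with $|\kappa|>\lambda$. Four errors remain:

| Source | Bound |
|---|---|
| Composition, from (10) | $C\lambda^{4d+8-2\mathsf p}$ |
| The difference $u-J\nabla V$, from (12) | $C\lambda^{d+2-2\mathsf p}$ |
| Quadratic remainders in (8), summed over the slots | $C\lambda^{3d+7-2\mathsf p}$ |
| Modes beyond $\lambda$, from (14) | $C\lambda^{2d+1+\mathsf q-r}$ |

Each is at most $C\lambda^{-12d-28}=C\lambda^{-1}\lambda_{l+1}^{-\mathsf p}$. For large $\lambda_0$, this proves (11) at level $l+1$. No amplitude chosen at a lower level has been changed.

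**Step 6: initial segments.** The product (9) is an initial segment of some block. It consists of whole factors of that block, followed by an initial segment of a block one level lower. Repeating this decomposition writes (9) as a composition of maps on $B_2$ whose $C^1$ distances from the identity sum to at most $\sum_l\Theta_l\le\gamma/2$. The first bound in (10) completes the proof. ∎

### D. Stability of the Open-Loop System

We now prove Theorem 1. We may assume that $\delta$ is small. Take $a$ and $\delta_1$ from Lemma 1, and $C_0$ from Lemma 2 with $r=18d+37$. Fix $\gamma\le1/8$, and take $\eta\le\gamma$ and $(\kappa_j)$ from Lemma 3.

**One cycle.** For $\varepsilon>0$, set

$$
\alpha=\varepsilon\omega^{-1/2},\qquad \Sigma=\operatorname{diag}\big(\omega^{-1/2}P,\ \omega^{1/2}P^{-T}\big)\in Sp.
$$

The deviation during taps is then $\varepsilon\Sigma Z$. At the ends of cycles we write it as $\varepsilon Z$.

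Every maneuver ends with $\bar x=x_c$. The limit maps $F_1^*$ and $F_2^*$ of the two taps in a cycle are therefore determined by the command. By (7), their constant and quadratic terms cancel across $-I$:

$$
F_2^*\big(-F_1^*(X,Y)\big)=\big(-X,\ -Y+34(\Xi_1+\Xi_2)X+32kX_1e_1\big)=:\Lambda(X,Y).
$$

Thus $\Lambda\in Sp$, and it lies in a compact set independent of $\omega$.

For cycle $j$, choose an orthogonal symplectic matrix $O$ such that the first coordinate of $OZ$ is $\kappa_j\cdot Z/|\kappa_j|$. It exists because the unitary group acts transitively on the sphere. Give the first tap the frequency $\nu=|\kappa_j|$. Give the three maneuvers the targets

$$
\Sigma O,\qquad -I,\qquad (\Sigma\Lambda O)^{-1}.
$$

For fixed $\omega$, all possible targets lie in one compact set $\mathcal S$. Every cycle therefore has the same duration $h=3h_1+68\omega$.

Let $\tilde M_1,\tilde M_2,\tilde M_3$ be the maneuver maps in the scaled variables. By Lemma 2, the map of cycle $j$ is

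$$
\Pi_j=E_j^+\circ\Gamma_j(c_j)\circ E_j^-, \tag{15}
$$

where

$$
E_j^-=O^{-1}\Psi^{-1}\tilde M_1,\qquad
\Gamma_j(c)=O^{-1}\Gamma_{\nu,c}O,\qquad
E_j^+=\tilde M_3F_2\tilde M_2F_1\Psi O.
$$

The plan ignores the forces of the taps. Hence neither the plan nor the maps $E_j^\pm$ depend on the amplitudes.

**Choice of the parameters.** On any fixed ball, the maps $\tilde M_i$ differ in $C^r$ from $O$, $-I$ and $(\Lambda O)^{-1}$ by at most $C_\omega\eta_1+C_{\omega,\eta_1}\varepsilon$. The first term is the linear error in Lemma 1, and the second is the scaled Taylor remainder. Together with Lemma 2, this gives

$$
\|E_j^\pm-\mathrm{id}\|_{C^r(B_4)}\le C'\omega+C'_\omega\eta_1+C'_{\omega,\eta_1}\varepsilon. \tag{16}
$$

The constants are independent of $j$, of $\kappa_j$ and of the command.

Choose $\omega$, then $\eta_1$, then $\varepsilon$ sufficiently small. The plan drifts from the command by $O(\omega)$ during a tap, and we make this less than $\min\{\delta_1,\delta/2\}$. Starting from $\bar x(0)=x_c(0)$, Lemma 1 then applies to every maneuver.

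By (16), we can also ensure that the maps $E_j^\pm$ are within $\eta$ of the identity, and that

$$
E_0=E_1^-,\qquad E_j=E_{j+1}^-\circ E_j^+,\qquad f_j=f_\nu\circ O
$$

satisfy the hypotheses of Lemma 3. With the amplitudes from that lemma, the maps $W_j=\Pi_j\circ\cdots\circ\Pi_1$ satisfy

$$
\|W_j-\mathrm{id}\|_{C^1(B_1)}\le3\gamma<\tfrac12\qquad\text{for all }j. \tag{17}
$$

Because $|\kappa_j|^4|c_j|\le1$, the first two derivatives of all the ripples are uniformly bounded. The planned wrench is bounded and continuous. With Lemma 1, this proves (5), with a constant independent of $\varepsilon$.

**Disturbances and intermediate times.** Near the origin, the vector field of (3) is uniformly Lipschitz. Its value at the origin is zero during maneuvers and $O(\varepsilon)$ during taps. Put $Z_j=z(jh)/\varepsilon$. As long as the deviation is $O(\varepsilon)$, Gronwall's inequality over one cycle gives

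$$
Z_j=\Pi_j(Z_{j-1})+\beta_j,\qquad |\beta_j|\le\frac{C_1}{\varepsilon}\int_{(j-1)h}^{jh}|\Delta|\,dt,
$$

with $C_1$ independent of $j$ and $\varepsilon$.

Suppose that $Z_{j-1}=W_{j-1}(\zeta_{j-1})$, where $W_0=\mathrm{id}$ and $\zeta_0=Z_0$. Then $Z_j=W_j(\zeta_{j-1})+\beta_j$. By (17) and the contraction principle,

$$
Z_j=W_j(\zeta_j)\quad\text{for some }\zeta_j\text{ with}\quad|\zeta_j-\zeta_{j-1}|\le2|\beta_j|,
$$

provided that $|\zeta_{j-1}|+2|\beta_j|\le1$. With $\rho=\varepsilon/(1+2C_1)$, this condition holds for all $j$ by induction.

Hence $|Z_j|\le2$ for all $j$, and the deviation is $O(\varepsilon)$ at all times. For small $\varepsilon$, the compression is at most $\bar s/2+O(\varepsilon)\le\bar s$, and the tracking error is at most $\delta/2+O(\varepsilon)<\delta$.

For two solutions, (17) gives

$$
|Z_j-\tilde Z_j|\le\tfrac32\Big(|Z_0-\tilde Z_0|+2\sum_{i\le j}\big(|\beta_i|+|\tilde\beta_i|\big)\Big).
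$$

The charts centered at $\bar x$ and at $x_c$ are uniformly Lipschitz equivalent. One more use of Gronwall's inequality, within the current cycle, proves (6). This completes the proof of Theorem 1. ∎

### E. Characterization of the Achievable Precision

We now prove Theorem 2. Clearly (c) implies (b).

**(b) implies (a).** Take $\bar x=x_c$ in (3), with one contact term for each robot. The trajectories starting in $\varepsilon\mathcal K$ form a compact set. Near this set the Hamiltonian is continuous in time and has a Lipschitz gradient in the state.

Cut it off outside a neighborhood of this set and mollify it. The resulting flows converge uniformly on $\varepsilon\mathcal K$. Since $\varepsilon\mathcal T$ is open, one of them maps $\varepsilon\mathcal K$ into $\varepsilon\mathcal T$. Conjugation by a dilation preserves the class of Hamiltonian diffeomorphisms, which proves (a).

**(a) implies (c).** Let $\Phi(\mathcal K)\subset\mathcal T$. After a common dilation, which only rescales $\varepsilon$, we may assume that $\mathcal K$ and the support of the Hamiltonian generating $\Phi$ lie in $B_{1/2}$. Choose $\gamma\le1/8$ so that the closed $4\gamma$-neighborhood of $\Phi(\mathcal K)$ lies in $\mathcal T$.

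Approximate this Hamiltonian by a trigonometric polynomial in $Z$, with coefficients piecewise constant in time, so that the flow changes by less than $\gamma/2$. Apply Euler's method with step $1/L$, treating one nonzero Fourier mode at a time. This produces $j_0=O(L)$ maps

$$
\mathrm{id}+J\nabla\operatorname{Re}\big(ce^{\mathrm i\kappa\cdot Z}\big),
$$

with $\kappa$ in a fixed finite set and $c=O(1/L)$. For large $L$, they satisfy $C_0|\kappa|^4|c|\le1$.

The cycle construction in Section IV-D applies to any sequence of nonzero integer vectors. By (8), (15) and (16), each of these maps is realized by one cycle with error $O(\eta+L^{-2})$. The first $j_0$ cycles thus approximate the flow of the trigonometric Hamiltonian with error $O(L\eta+L^{-1})$.

Choose $L$ large, and then $\eta$ small enough for both this estimate and Lemma 3. These cycles then keep $\mathcal K$ inside $B_1$ and map it into the $\gamma$-neighborhood of $\Phi(\mathcal K)$.

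From time $j_0h$ on, use the schedule of Lemma 3. By (17), at the end of every later cycle the scaled error lies within $4\gamma$ of $\Phi(\mathcal K)$, and hence in $\mathcal T$. The bounds on the path, the compression and the tracking error follow as in Section IV-D. All choices other than the amplitudes and $\alpha$ were made before $\varepsilon$. Replacing $h$ by $j_0h$ proves (c). ∎

## V. An Example

Consider the planar disc of [4], so that $d=4$. Suppose that the initial error is less well known along the second axis than along the first:

$$
\mathcal K_\beta=\Big\{\xi_1^2+y_1^2+\frac{\xi_2^2+y_2^2}{\beta}\le1\Big\},\qquad\beta\ge1.
$$

For $z(0)\in\varepsilon\mathcal K_\beta$, the worst initial error is $\varepsilon\sqrt\beta$. Let $\varrho(\beta)$ be the infimum of the radii of the balls $\mathcal T$ for which statement (c) holds. By Theorem 2, no sensorless team of any size achieves a worst-case error below $\varepsilon\varrho(\beta)$ while the compressions stay below $D$.

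After an arbitrarily small shrinking, a symplectic embedding of an ellipsoid extends to a Hamiltonian diffeomorphism [21]. Therefore $\varrho(\beta)^2$ is the ellipsoid-into-ball embedding capacity computed by McDuff and Schlenk [20]. In particular,

$$
\varrho(\beta)=
\begin{cases}
\sqrt\beta,&1\le\beta\le2,\\
\sqrt2,&2\le\beta\le4,\\
\beta^{1/4},&\beta\ge289/36.
\end{cases}
$$

For $\beta=2$, no team can reduce the worst-case error at all, although conservation of volume would allow it. For $\beta=4$ and small $\varepsilon$, one robot can reduce it by any factor below $\sqrt2$. It can then restore this precision periodically and indefinitely while following a slow command.

## VI. Conclusions

For known models and known slow commands, we have shown that local practical tracking by frictionless pushing needs neither closure nor feedback. One robot with bounded relative velocity and acceleration suffices for all time, for translating smooth convex objects and for rotating ones without continuous symmetry. At small scales, the achievable changes of the uncertainty set are exactly those allowed by Hamiltonian diffeomorphisms.

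These are existence results. We have not estimated the constants, and the construction may require a very fast robot and a very small initial error. It also uses the future of the command, and it tolerates persistent model errors only for a finite time. Whether the infinite-horizon guarantee holds with finite preview, or with an unknown mass or contact law, remains open.
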